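\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\hpb}{h_{\mathrm{PB}}}
\newcommand{\ahpb}{\hat{h}_{\mathrm{PB}}}
\newcommand{\Spb}{\mathcal{S}_{\mathrm{PB}}}
\newcommand{\Dpb}{\mathcal{D}_{\mathrm{PB}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf
Approximate Predictive Control Barrier Functions using Inf-Convolution:
Sampling-Independent Error Tolerance for Lipschitz Sampled-Data Systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A predictive control barrier function (PCBF) can be replaced by a learned approximation to obtain a safety filter which predicts only one step. Existing guarantees compare the approximation error with the PCBF decrease over a single step, so that the admissible relative error can vanish as the number $N$ of prediction steps grows. This paper removes this dependence for Lipschitz sampled-data systems with a bounded prediction time, a constraint tightening which grows at a positive rate, and a contractive terminal set. The proposed filter constrains an inf-convolution of the approximation. If the relative error $\varepsilon$ and the sampling time $T_s$ lie below thresholds which are independent of $N$, it is recursively feasible and steers every state of the PCBF domain to within $O(\sqrt{\varepsilon}+T_s)$ of the safe set, in bounded time and despite small disturbances. An integrator example shows that the existing filter needs $\varepsilon=O(1/N)$ to reach a fixed small distance, and that the square root is optimal for permissive filters which know the constraints only through the approximation. For general continuous dynamics with a contractive terminal set and a linear tightening, we show that half the tightening increment is the sharp error threshold for constraint satisfaction by deterministic one step filters.
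\end{abstract}

\section{INTRODUCTION}
Learning-based controllers rarely come with a proof of constraint satisfaction. Safety filters supply such a proof separately from the controller, by checking each proposed input and changing it when necessary.

The predictive safety filter \cite{wabersich18} performs this check by planning a backup trajectory to a terminal set. In \cite{wabersich22}, the constraints on this trajectory are softened and progressively tightened, and the minimal total slack is shown to be a control barrier function (CBF). This predictive CBF (PCBF) allows the system to recover from unsafe states, but each evaluation requires solving an optimal control problem with $N$ steps. Didier, Jacobs, Sieber, Wabersich and Zeilinger \cite{didier23} therefore replace the PCBF by a neural network and enforce the largest possible decrease of the network over one step. Their main result \cite[Theorem 2]{didier23} states that, for a sufficiently small uniform error, the state converges to within some distance $R$ of the safe set. Neither the admissible error nor $R$ is quantified. The argument weighs the error against the PCBF decrease in one step, and if a continuous-time system is sampled faster, this decrease becomes a vanishing fraction of the range of the PCBF. The horizon thus disappears from the online problem, but returns in the accuracy which the network has to achieve.

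\textit{Contributions:}
This paper proposes a one step safety filter whose admissible relative error does not depend on $N$. We consider Lipschitz sampled-data systems with a bounded prediction time $NT_s$, a tightening which grows at a positive rate, a terminal weight proportional to $1/T_s$, and a contractive terminal set. Let $H$ denote the level which defines the PCBF domain, and let the error be at most $\epsilon_h$ on a possibly finite set which is $d$-dense in this domain. Theorem~\ref{thm:main} establishes recursive feasibility and convergence in bounded time with
\begin{equation*}
R\leq C\big(\sqrt{\epsilon_h/H}+T_s+d\big),
\end{equation*}
provided that the term in parentheses is below a threshold. Both $C$ and the threshold are independent of $N$, and small persistent disturbances are permitted. The proof rests on a square-root decrease of the PCBF which is robust to state perturbations.

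We then give an example in which the filter in \cite{didier23} has $R\geq\min\{\epsilon_h,1\}/2$, while $H=N/2$. For a fixed small $R$ and large $N$, the proposed filter hence tolerates errors which are larger by a factor of order $N$. The example also shows that the square root is optimal among permissive filters which access the constraints only through the approximation. Finally, for the general dynamics of \cite{didier23}, we obtain exact constraint satisfaction in finite time for small errors (Theorem~\ref{thm:general}). For a contractive terminal set and a linear tightening, the resulting $O(1/N)$ threshold cannot be improved by any deterministic one step filter (Proposition~\ref{prop:general}), so some additional structure is necessary for the main result.

\textit{Related Work:}
The analysis in \cite{didier23} is extended in \cite{didier24} to input-to-state stability with respect to errors and disturbances, for a filter which still relies on the one step decrease of the network. In \cite[Theorem 2(iii)]{he23}, a learned state-action CBF guarantees constraint satisfaction from safe initial states if its error is at most half of the tightening increment, where $N$ increments have to fit into the constraint margin. Theorem~\ref{thm:general} adapts this idea to the PCBF and adds recovery from unsafe states. Soft constrained model predictive control value functions are learned in \cite{chatzikiriakos24}, where constraint satisfaction requires the error to be below half of a stage cost. Approximations of the policy, see, e.g., \cite{hertneck18}, instead rely on robustness to input errors.

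Constructing feedback from an inf-convolution is a classical idea. It is used in \cite{clarke97} for nonsmooth control Lyapunov functions and has its roots in extremal aiming \cite{krasovskii88}. Inexact minimization in this construction is studied in \cite{osinenko18}, and Moreau envelopes of value functions are used for feedback design in \cite{kunisch24}. Here, the construction is applied to inexact values of a function which itself changes with $N$ and vanishes on the whole safe set. The new elements are the bounds which are uniform in $N$ and the matching lower bounds.

\section{PRELIMINARIES}\label{sec:preliminaries}
Throughout, $\|\cdot\|$ is the Euclidean norm, $|x|_{\mathcal A}$ is the distance from $x$ to a set $\mathcal A$, $(\cdot)_+$ is the componentwise positive part, and $\one$ is the vector of ones. The system is
\begin{equation}\label{eq:sys}
x(k+1)=f(x(k),u(k)),\qquad x(0)=x_0\in\mathbb R^n,
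\end{equation}
with continuous $f$. The inputs belong to a compact set $\U\subset\mathbb R^m$, and the states should belong to $\mathcal X:=\{x\mid c_x(x)\leq0\}$. The function $c_x:\mathbb R^n\to\mathbb R^{n_x}$ is continuous, and $\{x\mid c_x(x)\leq\xi\}$ is compact for all $\xi\geq0$. A safety filter receives a proposed input $u_p(k)$ and returns the applied input $u(k)$.

\begin{definition}[Control barrier function \cite{wabersich22}]\label{def:cbf}
Let $\mathcal S=\{x\mid h(x)\leq0\}\subset\mathcal D$ be non-empty compact sets, with $h$ continuous on $\mathcal D$. Then $h$ is a CBF with safe set $\mathcal S$ and domain $\mathcal D$ if $\inf_{u\in\U}h(f(x,u))$ is non-positive on $\mathcal S$ and at most $h(x)-\Delta h(x)$ on $\mathcal D\setminus\mathcal S$, for some continuous $\Delta h:\mathcal D\to\mathbb R$ which is positive on $\mathcal D\setminus\mathcal S$.
\end{definition}

Fix a horizon $N\geq2$, tightenings $0=\Delta_0<\dots<\Delta_{N-1}$, a weight $\alpha_f>0$, and a terminal CBF $h_f$ which is continuous on $\mathbb R^n$, with safe set $\mathcal S_f$ and domain $\mathcal D_f=\{x\mid h_f(x)\leq\gamma_f\}$, $\gamma_f>0$. With the slack variables eliminated, the PCBF reads
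\begin{equation}\label{eq:pcbf}
\begin{aligned}
\hpb(y):=\min_{u_i\in\U}\;\;&\alpha_fs_N+\sum_{i=0}^{N-1}s_i\\
\text{s.t.}\;\;&\forall\, i=0,\dots,N-1,\\
&y_0=y,\quad y_{i+1}=f(y_i,u_i),\\
&s_i=\|(c_x(y_i)+\Delta_i\one)_+\|,\\
&s_N=(h_f(y_N))_+.
\end{aligned}
\end{equation}
It is continuous on $\mathbb R^n$, since a continuous cost is minimized over the compact set $\U^N$. We write $H:=\alpha_f\gamma_f$ and
\begin{equation*}
\Spb:=\{x\mid\hpb(x)=0\},\quad\Dpb:=\{x\mid\hpb(x)\leq H\}.
\end{equation*}

\begin{theorem}[Theorem III.6 in \cite{wabersich22}]\label{thm:pcbf}
If $\mathcal S_f\subset\{x\mid c_x(x)\leq-\Delta_{N-1}\one\}$ and $\alpha_f$ is large enough, then $\hpb$ is a CBF with safe set $\Spb$ and domain $\Dpb$.
\end{theorem}

The decrease is realized by the first input $u_0^*$ of a minimizer of \eqref{eq:pcbf}, see the proof in \cite{wabersich22} and \cite[Section II]{didier23}, i.e.,
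\begin{equation}\label{eq:safeinput}
\begin{aligned}
\hpb(f(x,u_0^*))&<\hpb(x)&&\text{if }x\in\Dpb\setminus\Spb,\\
\hpb(f(x,u_0^*))&=0&&\text{if }x\in\Spb.
\end{aligned}
\end{equation}
As in \cite{didier23}, we consider designs for which these conclusions hold. Given an approximation $\ahpb$, the filter in \cite{didier23} minimizes $\|u_p-u\|$ over $u\in\U$ subject to
\begin{equation}\label{eq:old}
\ahpb(f(x,u))-\ahpb(x)\leq-\Delta\ahpb(x),
\end{equation}
where $\Delta\ahpb(x):=\ahpb(x)-\min_{u\in\U}\ahpb(f(x,u))$.

\section{APPROXIMATE PCBF}\label{sec:approximate}
We first quantify the decrease of the PCBF over several steps. After specifying the learning error, we show that an inf-convolution turns this decrease into a decrease at every single step, which leads to the proposed filter. The last subsection treats general continuous dynamics.

\subsection{Multi-step decrease of the PCBF}
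\begin{assumption}[Contractive terminal set]\label{ass:terminal}
It holds that $\alpha_f\geq1$, and there are $\delta,\mu>0$ such that $\Delta_{i+1}-\Delta_i\geq\delta$ for $i=0,\dots,N-2$ and, for all $z\in\mathcal D_f$,
\begin{subequations}
\begin{align}
c_x(z)&\leq-(\Delta_{N-1}+\mu)\one,\label{eq:term_a}\\
\min_{u\in\U}h_f(f(z,u))&\leq\max\{h_f(z)-\delta,-\mu\}.\label{eq:term_b}
\end{align}
\end{subequations}
\end{assumption}

\begin{assumption}[Sampled-data system]\label{ass:sampled}
The dynamics are $f(x,u)=x+T_sF(x,u)$, and there are positive constants $T,\rho,a,V,L,L_c$ with
\begin{equation*}
NT_s\leq T,\qquad\delta=\rho T_s,\qquad\alpha_f=a/T_s,
\end{equation*}
and $\|F\|\leq V$ on $\Dpb\times\U$. On $\mathcal N:=\{x\mid|x|_{\Dpb}\leq\mu/L_c\}$, the maps $F(\cdot,u)$, $u\in\U$, are $L$-Lipschitz, and $c_x$ and $h_f$ are $L_c$-Lipschitz.
\end{assumption}

The map $F$ may depend on $T_s$, so exact and Runge--Kutta discretizations are included along with the Euler method. No convexity or controllability is assumed. The scaling of $\alpha_f$ keeps the terminal cost comparable to the sum of $N$ slacks. If $F$ is globally Lipschitz and $F(0,\cdot)$ is bounded, uniformly in $T_s$, then $V$ can be chosen uniformly for small $T_s$ by Gronwall's inequality, as every state in $\Dpb$ reaches $\mathcal D_f$ within time $T$.

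Condition \eqref{eq:term_a} places $\mathcal D_f$ strictly inside the tightened constraints. Condition \eqref{eq:term_b} holds for the usual design $h_f(z)=z^\top Pz-\gamma_x$ with $\gamma_x>0$: if an admissible feedback contracts $z^\top Pz$ on $\mathcal D_f$ by a factor $1-\lambda T_s$, it suffices that $\rho\leq\lambda\gamma_x/2$ and $\mu\leq\gamma_x/2$.

We call $(T,\rho,a,V,L,L_c,\mu,\gamma_f)$ the \emph{problem data}. A quantity is said to be independent of $N$ if it depends on these data only. This applies to
\begin{equation}\label{eq:constants}
\begin{aligned}
\sigma&:=\max\big\{\sqrt{2L_cV},\sqrt{\gamma_f/a}\big\},&\beta&:=\rho/(2\sigma),\\
\nu&:=\min\big\{V/2,\;\rho e^{-LT}/(4L_c)\big\},&G&:=a\gamma_f.
\end{aligned}
\end{equation}
In terms of the normalized PCBF $g:=T_s\hpb$, we have $G=T_sH$ and $\Dpb=\{x\mid g(x)\leq G\}$.

\begin{proposition}\label{prop:decrease}
Let Assumption~\ref{ass:terminal} hold and $y\in\Dpb$. Every minimizer of \eqref{eq:pcbf} extends to a trajectory $y_{j+1}=f(y_j,u_j)$, $u_j\in\U$, $j\in\mathbb N$, such that for all $M\in\mathbb N$:
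\begin{enumerate}
\item[(a)] $\hpb(y_M)\leq(\hpb(y)-M\delta)_+$, and thus $y_M\in\Dpb$.
\end{enumerate}
If Assumption~\ref{ass:sampled} also holds, then with $\tau:=MT_s$:
\begin{enumerate}
\item[(b)] $y_M\in\Spb$ if $\tau\geq\sqrt{g(y)}/(2\beta)$;
\item[(c)] if $\rho\tau\leq2\mu$ and $\|z-y_M\|\leq2\nu\tau$, then
\begin{equation}\label{eq:sqrt}
g(z)\leq\sqrt{g(y)}\,\big(\sqrt{g(y)}-\beta\tau\big)_+.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
Let $s_0,\dots,s_N$ belong to the minimizer. Since $\alpha_fs_N\leq H$, we have $y_N\in\mathcal D_f$. We continue with inputs which attain the minimum in \eqref{eq:term_b}. Then $y_j\in\mathcal D_f$ for all $j\geq N$, and $h_f(y_{N+M})\leq\max\{s_N-M\delta,-\mu\}$.

For $\theta\geq0$, $\bar s>0$ and $0\leq s\leq\bar s$, it holds that
\begin{equation}\label{eq:elementary}
(s-\theta)_+\leq(1-\theta/\bar s)_+\,s.
\end{equation}
Applied to the components of a vector $\xi\geq0$ with $\bar s=\|\xi\|$, this gives $\|(\xi-\theta\one)_+\|\leq(\|\xi\|-\theta)_+$.

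Consider the prediction $z_0=z$, $z_{i+1}=f(z_i,u_{M+i})$. Suppose that $h_f(z_N)-h_f(y_{M+N})$ and all components of $c_x(z_i)-c_x(y_{M+i})$, $i<N$, are at most $\omega\in[0,\min\{\mu,M\delta\}]$, and set $\theta:=M\delta-\omega$. If $M+i<N$, then $\Delta_i\leq\Delta_{M+i}-M\delta$, so the slack of $z_i$ is at most $(s_{M+i}-\theta)_+$. If $i<N\leq M+i$, this slack vanishes by \eqref{eq:term_a}. The terminal slack is at most $(s_N-\theta)_+$. Hence $\hpb(z)=0$ if $\hpb(y)=0$, and otherwise \eqref{eq:elementary} yields
\begin{equation}\label{eq:shift}
\hpb(z)\leq(1-\theta/\bar s)_+\,\hpb(y)\quad\text{for }\bar s\geq\max_{0\leq i\leq N}s_i.
\end{equation}
Statement (a) follows with $z=y_M$, $\omega=0$ and $\bar s=\hpb(y)$, which is admissible because $\alpha_f\geq1$.

Under Assumption~\ref{ass:sampled}, the choice $\bar s=\sigma\sqrt{g(y)}$ is admissible as well. Indeed, $s_N^2\leq\gamma_fs_N\leq\gamma_fg(y)/a$. For $i<N$, consider $t_j:=\|(c_x(y_{i+j})+\Delta_i\one)_+\|$, $j\in\mathbb N$. By (a), each step of the trajectory has length at most $VT_s$, so $t_j\geq(s_i-L_cVT_sj)_+$. Moreover, $t_j\leq s_{i+j}$ if $i+j<N$, and $t_j=0$ otherwise by \eqref{eq:term_a}. Bounding the sum from below by an integral gives
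\begin{equation*}
g(y)\geq T_s\sum_{j\geq0}(s_i-L_cVT_sj)_+\geq\frac{s_i^2}{2L_cV},
\end{equation*}
as claimed. Statement (b) now follows from \eqref{eq:shift} with $z=y_M$ and $\theta=\rho\tau$. In the situation of (c), induction over $i\leq N$ shows that $z_i\in\mathcal N$ and
\begin{equation*}
\|z_i-y_{M+i}\|\leq(1+LT_s)^i\,2\nu\tau\leq\frac{\rho\tau}{2L_c}\leq\frac{\mu}{L_c}.
\end{equation*}
We can therefore take $\omega=\theta=\rho\tau/2$, and \eqref{eq:shift} becomes \eqref{eq:sqrt}.
\end{proof}

\subsection{Learning the CBF}
The approximation $\ahpb$ is a continuous regressor, e.g., a neural network fitted to values of \eqref{eq:pcbf} computed offline. Nothing is required of its derivatives.

\begin{assumption}\label{ass:error}
There are a compact set $\Omega\subset\mathbb R^n$ and known bounds $\epsilon_h,d\geq0$ such that $|\ahpb(y)-\hpb(y)|\leq\epsilon_h$ for all $y\in\Omega$, and $|x|_\Omega\leq d$ for all $x\in\Dpb$.
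\end{assumption}

For $\Omega=\Dpb$ and $d=0$, this is the error bound in \cite[Assumption 1]{didier23}. In an implementation, $\Omega$ should be explicit, e.g., a box containing $\Dpb$ or a finite grid. In the latter case, the error bound can be verified by finitely many evaluations, and the behavior of the network between the grid points is irrelevant.

\subsection{Safety filter using PCBF approximation}
We define the constants
\begin{equation}\label{eq:Lambda}
\Lambda:=\max\Big\{\frac{\beta}{\nu},\frac{4L\sqrt G}{\nu},\frac{L_c\sqrt G}{\mu},\frac{\rho\sqrt G}{\mu V}\Big\},
\end{equation}
$K:=\Lambda V$ and $\kappa:=K/\beta\geq2$, which are independent of $N$. The effects of learning and sampling are collected in
\begin{equation}\label{eq:zeta}
\zeta:=\max\big\{\sqrt{T_s\epsilon_h},\;KT_s,\;2Kd/\nu\big\},
\end{equation}
and the only accuracy requirement is
\begin{equation}\label{eq:small}
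35\kappa\zeta\leq\sqrt G.
\end{equation}
The function $q:=T_s(\ahpb+\epsilon_h)$ satisfies $0\leq g\leq q\leq g+2\zeta^2$ on $\Omega$. In place of $\ahpb$, we use the barrier
\begin{equation}\label{eq:B}
B(x):=\min_{y\in\Omega}\sqrt{q(y)+\Lambda^2\|x-y\|^2},
\end{equation}
whose square is an inf-convolution of $q$. The minimizer in \eqref{eq:B} competes with points which lie many steps ahead on its own optimal trajectory. The learning error is therefore paid once for all of these steps, rather than once per step.

\begin{proposition}\label{prop:B}
Let Assumptions~\ref{ass:terminal}--\ref{ass:error} and \eqref{eq:small} hold. Then $B$ is $\Lambda$-Lipschitz, $B\leq5\zeta$ on $\Spb$, and $B\leq\sqrt G$ on $\Dpb$. Every $x$ with $B(x)\leq\sqrt G$ lies in $\mathcal N$ and satisfies
\begin{align}
|x|_{\Spb}&\leq V\big(B(x)/\beta+T_s\big),\label{eq:distance}\\
\min_{u\in\U}B(f(x,u))&\leq\max\{B(x)-\beta T_s/4,\;34\kappa\zeta\}.\label{eq:Bdecrease}
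\end{align}
\end{proposition}
\begin{proof}
The function $B$ is a minimum of the $\Lambda$-Lipschitz functions $x\mapsto\|(\sqrt{q(y)},\Lambda(x-y))\|$, and hence is $\Lambda$-Lipschitz. Let $M:=\lceil\zeta/(KT_s)\rceil$ and $\tau:=MT_s$. From \eqref{eq:Lambda}--\eqref{eq:small}, we obtain
\begin{equation}\label{eq:tau}
\zeta\leq K\tau\leq2\zeta,\quad\rho\tau\leq2\mu,\quad d\leq\frac{\nu\tau}{2},\quad LV\tau\leq\frac{\nu}{4}.
\end{equation}

\textit{Step 1: Comparison point.} Let $y\in\Dpb$, let $(y_j,u_j)$ be a trajectory from Proposition~\ref{prop:decrease}, and let $v$ be a unit vector. By \eqref{eq:sqrt}, the point $y_M+\frac32\nu\tau v$ lies in $\Dpb$, so there is a point $z\in\Omega$ within $\nu\tau/2$ of it. Then $\|z-y_M\|\leq2\nu\tau$, so that $z$ satisfies \eqref{eq:sqrt}, and
\begin{equation}\label{eq:z}
v^\top(z-y_M)\geq\nu\tau,\qquad\|z-y\|\leq2V\tau.
\end{equation}

\textit{Step 2: Upper bounds.} Inserting $z$ into \eqref{eq:B} gives
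\begin{equation*}
B(y)^2\leq g(z)+2\zeta^2+4K^2\tau^2\leq g(z)+18\zeta^2.
\end{equation*}
If $y\in\Spb$, then $g(z)=0$ and $B(y)\leq5\zeta$. For any $y\in\Dpb$, \eqref{eq:sqrt}, $\beta\tau\geq\zeta/\kappa$ and \eqref{eq:small} imply $g(z)\leq G-\sqrt G\zeta/\kappa\leq G-35\zeta^2$, and thus $B(y)\leq\sqrt G$.

\textit{Step 3: Distance.} From now on, let $B(x)\leq\sqrt G$, let $y$ attain the minimum in \eqref{eq:B}, and set $e:=x-y$. Since $g(y)\leq q(y)\leq B(x)^2$, we have $y\in\Dpb$. In addition,
\begin{equation}\label{eq:e}
\|e\|\leq B(x)/\Lambda\leq\min\{\nu/(4L),\;\mu/L_c\}.
\end{equation}
Hence $x\in\mathcal N$ and $\|F(x,u)\|\leq V+\nu/4\leq2V$ for all $u\in\U$. Proposition~\ref{prop:decrease}(b) gives $|y|_{\Spb}\leq V(B(x)/(2\beta)+T_s)$. Together with $1/\Lambda\leq\nu/\beta\leq V/(2\beta)$, this proves \eqref{eq:distance}.

\textit{Step 4: Decrease.} If $B(x)\leq32\kappa\zeta$, every input gives $B(f(x,u))\leq B(x)+2KT_s\leq34\kappa\zeta$. Let therefore $B(x)>32\kappa\zeta$. Choose a unit vector $v$ with $e=\|e\|v$, and take $z$ from Step 1. Optimality of $y$ implies
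\begin{equation*}
q(y)+\Lambda^2\|e\|^2\leq q(z)+\Lambda^2\|e-(z-y)\|^2.
\end{equation*}
By \eqref{eq:sqrt}, $g(z)\leq(\sqrt{g(y)}-\beta\tau/2)^2$. Expanding the norm and using \eqref{eq:z}, \eqref{eq:tau} and $\beta\leq K$, we find
\begin{align*}
\frac{2\Lambda^2}{\tau}e^\top(z-y)&\leq-\beta\sqrt{g(y)}+\frac{\beta^2\tau}{4}+\frac{2\zeta^2}{\tau}+4K^2\tau\\
&\leq-\beta\sqrt{g(y)}+\tfrac{21}{2}K\zeta.
\end{align*}
On the other hand, \eqref{eq:z} and the dynamics give
\begin{equation*}
\frac1\tau e^\top(z-y)\geq\nu\|e\|+\frac1M\sum_{j=0}^{M-1}e^\top F(y_j,u_j).
\end{equation*}
Choose an index $j<M$ whose term is at most the average. By \eqref{eq:tau} and \eqref{eq:e},
\begin{equation*}
\|F(x,u_j)-F(y_j,u_j)\|\leq L(\|e\|+V\tau)\leq\nu/2.
\end{equation*}
Combining the last three estimates results in
\begin{align*}
2\Lambda^2e^\top F(x,u_j)&\leq-\Lambda^2\nu\|e\|-\beta\sqrt{g(y)}+\tfrac{21}{2}K\zeta\\
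&\leq-\beta B(x)+12K\zeta,
\end{align*}
where the second line uses $\Lambda\nu\geq\beta$ and $B(x)\leq\sqrt{g(y)}+\sqrt2\zeta+\Lambda\|e\|$. We now keep the same $y$ in \eqref{eq:B} at the successor state. Since $\Lambda^2T_s\|F(x,u_j)\|^2\leq4K\zeta$ and $16K\zeta<\beta B(x)/2$, it follows that
\begin{align*}
B(f(x,u_j))^2&\leq q(y)+\Lambda^2\|e+T_sF(x,u_j)\|^2\\
&\leq B(x)^2-T_s\big(\beta B(x)-16K\zeta\big)\\
&\leq\big(B(x)-\beta T_s/4\big)^2.
\end{align*}
As $B(x)\geq\zeta\geq\beta T_s$, taking square roots proves \eqref{eq:Bdecrease}.
\end{proof}

Because the decrease in \eqref{eq:Bdecrease} is explicit, it can be scheduled in advance. For $x_0\in\Dpb$, choose $r_0$ with $\max\{B(x_0),35\kappa\zeta\}\leq r_0\leq\sqrt G$, and set
\begin{equation*}
r_k:=\max\{r_0-k\beta T_s/8,\;35\kappa\zeta\}.
\end{equation*}
By Proposition~\ref{prop:B}, $r_0=\sqrt G$ is always admissible, and $r_0=35\kappa\zeta$ is admissible if $x_0\in\Spb$. The proposed filter is
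\begin{equation}\label{eq:filter}
\begin{aligned}
\min_{u\in\U,\,y\in\Omega}\;\;&\|u_p(k)-u\|\\
\text{s.t.}\;\;&T_s(\ahpb(y)+\epsilon_h)+\Lambda^2\|f(x(k),u)-y\|^2\\
&\qquad\leq(r_{k+1}-\beta T_s/8)^2.
\end{aligned}
\end{equation}
This is a single optimization problem in $m+n$ variables. We analyze it for the disturbed system
\begin{equation}\label{eq:disturbed}
x(k+1)=f(x(k),u(k))+T_sw(k),
\end{equation}
which reduces to \eqref{eq:sys} for $w=0$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:terminal}--\ref{ass:error} and \eqref{eq:small} hold, let $x_0\in\Dpb$, and let $\|w(k)\|\leq\beta/(8\Lambda)$ for all $k$. Suppose that, at each time, the input of any feasible point of \eqref{eq:filter} is applied to \eqref{eq:disturbed}. Then:
\begin{enumerate}
\item[(i)] Problem \eqref{eq:filter} is feasible for all $k\in\mathbb N$.
\item[(ii)] Whenever $kT_s\geq8(r_0-35\kappa\zeta)/\beta$, and in particular whenever $kT_s\geq8\sqrt G/\beta$, it holds that
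\begin{align}
|x(k)|_{\Spb}&\leq R:=V(35\kappa\zeta/\beta+T_s),\label{eq:R}\\
c_x(x(k))&\leq\big(L_c(R+VT_s)-\Delta_1\big)\one.\label{eq:violation}
\end{align}
\item[(iii)] If $u_p(k)\in\U$ and $f(x(k),u_p(k))\in\Spb$, then the optimal input of \eqref{eq:filter} is $u_p(k)$.
\end{enumerate}
Furthermore, there are $\eta_0,C>0$, depending only on the problem data and not on $N$ or $T_s$, such that
\begin{equation*}
\eta:=\sqrt{\epsilon_h/H}+T_s+d\leq\eta_0
\end{equation*}
implies \eqref{eq:small} and $R\leq C\eta$.
\end{theorem}
\begin{proof}
Since $r_{k+1}\geq r_k-\beta T_s/8$ and $\beta T_s\leq\zeta$, we have
\begin{equation}\label{eq:budget}
r_{k+1}-\beta T_s/8\geq\max\{r_k-\beta T_s/4,\;34\kappa\zeta\}.
\end{equation}
An input $u\in\U$ is therefore part of a feasible point of \eqref{eq:filter} if and only if $B(f(x(k),u))\leq r_{k+1}-\beta T_s/8$.

We show by induction that $B(x(k))\leq r_k$, which holds for $k=0$. If it holds at time $k$, then $B(x(k))\leq\sqrt G$, and \eqref{eq:filter} is feasible by \eqref{eq:Bdecrease} and \eqref{eq:budget}. For any feasible input, Lipschitz continuity of $B$ gives
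\begin{equation*}
B(x(k+1))\leq r_{k+1}-\beta T_s/8+\Lambda T_s\|w(k)\|\leq r_{k+1}.
\end{equation*}
This completes the induction and proves (i).

At the times in (ii), $r_k=35\kappa\zeta$, so \eqref{eq:R} follows from \eqref{eq:distance}. Let $y\in\Spb$ be closest to $x(k)$. Its optimal successor $y_1\in\Spb$ satisfies $c_x(y_1)\leq-\Delta_1\one$ and $\|x(k)-y_1\|\leq R+VT_s$. As $x(k)\in\mathcal N$, this gives \eqref{eq:violation}. Statement (iii) follows from \eqref{eq:budget} and $B\leq5\zeta$ on $\Spb$. Finally, $T_s\epsilon_h=G\epsilon_h/H$, so $\zeta\leq\max\{\sqrt G,K,2K/\nu\}\,\eta$, which proves the last claim.
\end{proof}

The admissible error is thus a fixed fraction of $H$. No larger order is meaningful, since for $\epsilon_h=H/2$ a constant function satisfies the error bound on $\Dpb$. Likewise, for a prescribed $R$ and all sufficiently small $T_s$, the error only has to be checked on a grid whose mesh width is independent of $N$.

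\begin{remark}[Exact safety]
The constants do not depend on $\Delta_1$. For a design with $\Delta_1\geq L_c(R+VT_s)$, which is a margin of order $\eta$, \eqref{eq:violation} gives $x(k)\in\mathcal X$. This holds for all $k$ if $x_0\in\Spb$ and $r_0=35\kappa\zeta$.

The set $\Spb$ itself can also be reached exactly. Suppose that the design with $c_x+\vartheta\one$ and $h_f+\vartheta$ satisfies the hypotheses of Theorem~\ref{thm:main}, with $L_ce^{LT}R\leq\min\{\vartheta,\mu\}$, and use the filter for this design. At the times in (ii), apply to $x(k)$ the optimal inputs of the closest point in the safe set of this design. The two predictions differ by at most $e^{LT}R\leq\mu/L_c$, so all slacks of the original design vanish and $x(k)\in\Spb$. Statement (iii) then refers to the smaller safe set.
\end{remark}

\subsection{General continuous dynamics}
We now drop Assumptions~\ref{ass:terminal} and \ref{ass:sampled} and return to the setting of \cite{didier23}. This also covers the limit of small errors at a fixed $T_s$, in which \eqref{eq:R} does not tend to zero. For a level $0<\ell\leq\min\{\Delta_1,H\}$, let
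\begin{equation*}
p:=\min\big[\max\{\hpb(x),\ell\}-\hpb(f(x,u_0^*))\big],
\end{equation*}
where the minimum is taken over all $x\in\Dpb$ and all minimizers of \eqref{eq:pcbf} at $x$. These pairs form a compact set, on which the objective is continuous and, by \eqref{eq:safeinput}, positive. Hence $p>0$, and choosing $x\in\Spb$ shows that $p\leq\ell$. With $b(x):=\max\{\ell,\min\{\ahpb(x)+\epsilon_h,H\}\}$, consider the filter
\begin{equation}\label{eq:filter2}
\begin{aligned}
\min_{u\in\U}\;\;&\|u_p-u\|\\
\text{s.t.}\;\;&x^+=f(x,u)\in\Omega,\\
&\ahpb(x^+)\leq b(x)-p+\epsilon_h,\\
&c_x(x^+)\leq(b(x)-\Delta_1)_+\one,
\end{aligned}
\end{equation}
which offsets the error by a contraction margin, as in \cite{he23}.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass:error} hold with $d=0$ and $\epsilon_h<p/2$. For every $x_0\in\Dpb$, problem \eqref{eq:filter2} is recursively feasible for system \eqref{eq:sys}, and
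\begin{equation*}
x(k)\in\mathcal X,\qquad\hpb(x(k))\leq\ell-p+2\epsilon_h
\end{equation*}
for all $k\geq1+(b(x_0)-\ell)/(p-2\epsilon_h)$. If $x_0\in\Spb$, this holds for all $k\in\mathbb N$. Under Assumption~\ref{ass:terminal} with $\delta\leq H$, one can take $\ell=p=\delta$.
\end{theorem}
\begin{proof}
For $x\in\Dpb$, we have $\max\{\hpb(x),\ell\}\leq b(x)\leq H$. The input $u_0^*$ gives $\hpb(x^+)\leq b(x)-p$, and hence $x^+\in\Dpb\subseteq\Omega$. It also gives $c_x(x^+)\leq(s_1-\Delta_1)\one$ with $s_1\leq b(x)$, and is therefore feasible. Every feasible input satisfies
\begin{equation*}
\hpb(x^+)\leq\ahpb(x^+)+\epsilon_h\leq b(x)-(p-2\epsilon_h),
\end{equation*}
so $x^+\in\Dpb$ and $b(x^+)\leq\max\{\ell,b(x)-(p-2\epsilon_h)\}$. Thus $b(x(k-1))=\ell\leq\Delta_1$ for the stated $k$, which implies both bounds. If $x_0\in\Spb$, then $\ahpb(x_0)+\epsilon_h\leq2\epsilon_h<\ell$ and $b(x_0)=\ell$. The last claim follows from Proposition~\ref{prop:decrease}(a).
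\end{proof}

\section{ANALYTICAL EXAMPLES}\label{sec:examples}
The first example compares \eqref{eq:filter} with the existing filter and shows that the rate in Theorem~\ref{thm:main} is optimal. The second shows that the threshold $\delta/2$ in Theorem~\ref{thm:general} is sharp.

\paragraph*{Integrator} Let $f(x,u)=x+T_su$, $\U=[-1,1]$, $T_s=1/N$, and
\begin{equation*}
c_x(x)=|x|-1,\quad h_f(x)=|x|-\tfrac12,\quad\Delta_i=iT_s/4,
\end{equation*}
with $\gamma_f=1/8$ and $\alpha_f=4N$, so that $H=N/2$. Assumptions~\ref{ass:terminal} and \ref{ass:sampled} hold for all $N\geq2$ with $T=V=L=1$, $L_c=2$, $\rho=1/4$, $\mu=1/8$ and $a=4$. We take $\Omega=[-2,2]\supset\Dpb$ and $d=0$. Moving to the origin at full speed minimizes all slacks simultaneously. Hence $\hpb$ is non-decreasing in $|x|$, $\Spb=[-1,1]$, and, for $|x|\leq3/2$,
\begin{equation*}
\hpb(x)=\phi(|x|-1),\quad\phi(s):=\sum_{i=0}^{N-1}\big(s-\tfrac34iT_s\big)_+.
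\end{equation*}
In particular, $[-3/2,3/2]\subseteq\Dpb$. We call a filter \emph{permissive} if, on every instance satisfying Assumptions~\ref{ass:terminal}--\ref{ass:error} with the given parameters, it leaves $u_p\in\U$ unchanged as long as the state and its successor under $u_p$ lie in $\Spb$.

\begin{proposition}\label{prop:integrator}
Consider the integrator with $u_p\equiv0$ and any $N\geq2$.
\begin{enumerate}
\item[(a)] For $0<\epsilon_h\leq1$, there is a continuous $\ahpb\geq0$ with error at most $\epsilon_h$ on $\mathbb R$ for which the filter \eqref{eq:old} stays forever at an initial state $x_0\in\Dpb$ with $|x_0|_{\Spb}=\epsilon_h/2$.
\item[(b)] For $\delta/2\leq\epsilon_h\leq H$, there is such an $\ahpb$ for which every permissive filter that accesses $c_x$ only through $\ahpb$ stays forever at an initial state $x_0\in\Dpb$ with $|x_0|_{\Spb}=\sqrt{\epsilon_h/(18H)}$.
\end{enumerate}
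\end{proposition}
\begin{proof}
(a) Let $s=\epsilon_h/2$, $x_0=1+s$ and
\begin{equation*}
\ahpb:=\max\big\{\hpb,\;\min\{\hpb+\epsilon_h,\;\hpb(x_0)\}\big\}.
\end{equation*}
Shifting the summation index by two gives $\phi(s-T_s)\geq\phi(s-\frac32T_s)\geq\phi(s)-2s$. Every successor $x^+$ of $x_0$ thus satisfies $\hpb(x^+)+\epsilon_h\geq\hpb(x_0)$, and therefore $\ahpb(x^+)\geq\ahpb(x_0)$. It follows that $\Delta\ahpb(x_0)=0$, and the filter returns $u=0$.

(b) Let $s:=\frac13\sqrt{T_s\epsilon_h}=\sqrt{\epsilon_h/(18H)}<1/4$. Writing $t=|x|-1$, define a second constraint function
\begin{equation*}
\tilde c_x(x):=\min\big\{t,\;\max\{(t-s)/2,\;2(t-s)\}\big\},
\end{equation*}
and let $\tilde h$ be the corresponding PCBF. The function $\tilde c_x$ is $2$-Lipschitz and non-decreasing in $|x|$. It satisfies $0\leq c_x-\tilde c_x\leq s$ and equals $c_x$ unless $-s<t<2s$. The second instance therefore has the same problem data, and the same inputs are optimal. At most $3s/T_s+1$ of the predicted states have $-s<t<2s$. Since $T_s=4\delta\leq8\epsilon_h$, we have $s\leq\epsilon_h$ and
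\begin{equation*}
0\leq\hpb-\tilde h\leq3s^2/T_s+s\leq2\epsilon_h.
\end{equation*}
Thus $\ahpb:=(\hpb+\tilde h)/2$ is admissible for both instances. From $x_0=1+s$, the optimal prediction satisfies $\tilde c_x(y_i)\leq-iT_s/2\leq-\Delta_i$ and $y_N=s$, so $\tilde h(x_0)=0$. A permissive filter must always return $u=0$ in the second instance. It receives the same information in the first instance, where it does the same.
\end{proof}

For the approximation in (a), \cite[Algorithm 1]{didier24} also returns $u=0$, as it only relaxes \eqref{eq:old}. If $\epsilon_h\geq2T_s$, no successor of $x_0$ lies in the interior of $\Spb$, so the construction also applies to the signed extension of the PCBF proposed there.

To guarantee a distance $R<1/2$ in this example, these filters need $\epsilon_h/H\leq4R/N$. For \eqref{eq:filter}, a relative error of order $R^2$ suffices for all large $N$. At $\epsilon_h=1$, for instance, the existing filters can remain at distance $1/2$, whereas \eqref{eq:filter} reaches distance $O(N^{-1/2})$. Moreover, $T_s\leq2\sqrt{\epsilon_h/H}$ in the range of (b). Whenever \eqref{eq:small} holds, the filter \eqref{eq:filter} belongs to the class in (b), and the bound \eqref{eq:R} is optimal in this class up to a constant factor.

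\paragraph*{General dynamics} By a \emph{one step filter}, we mean a deterministic rule which may use $\U$, $c_x$, $h_f$, $\Omega$, $\ahpb$, the design parameters and all past data, but evaluates $f(x,\cdot)$ only at visited states $x$. For fixed parameters and tie-breaking, \eqref{eq:old}, \eqref{eq:filter} and \eqref{eq:filter2} are of this type.

\begin{proposition}\label{prop:general}
Let $N\geq3$, $\Delta_i=i\delta$, $\alpha_f\geq1$, $\gamma_f>0$, $\epsilon_h>\delta/2$ and $E>0$. For every one step filter and every sequence $u_p$, there are a scalar system satisfying Assumptions~\ref{ass:terminal} and \ref{ass:error} with $d=0$, and a state $x_0\in\Spb$, such that $c_x(x(k))\geq E$ for some $k$.
\end{proposition}
\begin{proof}
Let $\chi:=2\epsilon_h-\delta>0$, choose $J\in\mathbb N$ with $J\chi-2\delta\geq E$, and let $\U=\{-1,1\}$. We first define the dynamics on finitely many integers, called nodes. Set $x_0=z_0=3$ and
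\begin{equation*}
f(z_j,u)=4j+5+u,\qquad j=0,\dots,J.
\end{equation*}
For $j<J$, one of the two successors is named $z_{j+1}$ and the other $\bar z_j$. This naming is chosen at the end of the proof. For $j=J$, both successors are treated as $\bar z_J$. For both inputs, let $f(\bar z_j,u)=4j+5$ and $f(4j+5,u)=0$.

Let $\Omega$ be the union of $[-9/4,9/4]$ and the closed intervals of radius $1/4$ around the nodes $z_j$, $\bar z_j$ and $4j+5$. We let $f(\cdot,u)$ vanish on the first interval and be constant on each of the others, and extend it continuously. Set $c_x(4j+5)=j\chi-2\delta$, and $c_x=-N\delta$ at all other nodes and on $[-2,2]$. Extend $c_x$ to a continuous, radially unbounded function which exceeds $H$ outside $\Omega$, so that $\Dpb\subseteq\Omega$. Finally, let $h_f(x)=A(|x|-1)$ with $A=\max\{\gamma_f,\delta,J\chi\}$. Then $\mathcal D_f\subseteq[-2,2]$, and Assumption~\ref{ass:terminal} holds with $\mu=\delta$.

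The prediction $z_j,\bar z_j,4j+5,0,\dots$ costs $j\chi$. Any other prediction from $z_j$ either ends at a node and costs at least $2A$, or passes a node $4l+5$ with $l\geq j$ at a stage in $\{2,\dots,N-1\}$ and costs at least $l\chi$. Consequently,
\begin{equation*}
\hpb(z_j)=j\chi,\qquad\hpb(\bar z_j)=(j\chi-\delta)_+.
\end{equation*}
In particular, $x_0\in\Spb$ and $0\leq\hpb(z_{j+1})-\hpb(\bar z_j)\leq2\epsilon_h$ for $j<J$.

On each interval of $\Omega$, the function $\hpb-(c_x)_+$ is constant. Let $\ahpb-(c_x)_+$ take the same constants, except that, for $j<J$, the intervals around $z_{j+1}$ and $\bar z_j$ both receive the mean of their two constants. After a continuous extension, $\ahpb$ satisfies Assumption~\ref{ass:error}. None of $c_x$, $h_f$, $\Omega$ and $\ahpb$ depends on the naming. The decision of the filter at $z_j$ is therefore independent of the naming at levels $j,\dots,J-1$, and we can inductively name $z_{j+1}$ the successor which it selects. The closed loop then reaches $4J+5$, where $c_x\geq E$.
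\end{proof}

For a linear tightening with $N\geq3$ and $\delta\leq H$, Theorem~\ref{thm:general} and Proposition~\ref{prop:general} identify $\delta/2$ as the critical error under Assumption~\ref{ass:terminal}. If the total tightening $(N-1)\delta$ is bounded, this error is $O(1/N)$. Assumption~\ref{ass:sampled} can therefore not simply be omitted from Theorem~\ref{thm:main}.

\section{CONCLUSION}
We have shown that, for Lipschitz sampled-data systems with a bounded prediction time, a positive tightening rate and a contractive terminal set, a PCBF only has to be learned to a fixed relative accuracy, however large the number of prediction steps becomes. The inf-convolution of the approximation yields a recursively feasible one step filter with an explicit recovery time. Its square-root error bound is optimal among permissive filters which know the constraints only through the approximation. For general continuous dynamics, no deterministic one step filter has such a tolerance. The constants are conservative and can grow exponentially with $LT$, so the uniformity in $N$ concerns faster sampling and not longer prediction times. The online problem remains non-convex in general, and its numerical performance has not been evaluated here.

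\end{document}
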